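# Bits or Regret: The Minimax Price of Private Actions in Additive Multi-Agent Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—OG-MARL learns additive dynamics by gossip, without exchanging actions, and has a square-root regret bound when its model is calibrated. We ask how far this rate can be improved with a budget of $B$ broadcast bits. We consider $N\ge3$ agents that drive a public scalar state and pay quadratic penalties for leaving private Gaussian targets, whose covariance is unknown and well conditioned. For weighted linear kernels with any spectrum, we determine the minimax regret over $T$ steps up to universal constants. With equal weights and $M$ action coordinates per agent, it is**

$$\min\Big\{T,\ NM\log\Big(1+\frac{T}{NM}\Big)+\frac{N^2MT}{B+N\sqrt{MT}}\Big\}.$$

**For large $T$, the first $N\sqrt{MT}$ bits do not improve the order of the regret, and the logarithmic regret of a centralized learner takes order $NT/\log T$ bits. The lower bound allows arbitrary interaction and signalling through the state. It rests on a multi-party information inequality that we prove by optimal transport.**

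***Index Terms*—Multi-Agent RL, Communication Complexity, Regret Lower Bounds**

## I. Introduction

In OG-MARL [18], the agents observe a common state but only their own actions. They fit local models of additive dynamics and average them by gossip. If the result is calibrated, the regret over $H$ episodes is $\mathcal O(N\Gamma^{3/2}\sqrt H)$, where $\Gamma$ is an information gain. The experiments include action penalties. Curved penalties can allow a centralized learner to do much better than $\sqrt H$, so we ask whether agents with private actions can follow, and at what cost in communication.

Related learning problems need few bits. Distributed linear bandits with shared parameters [2, 13] and quantized online LQR [10] reach their optimal rates with communication that is at most polylogarithmic in the horizon. Much larger costs are known for passive estimation from split features. Hadar et al. [9] treat two-party correlation estimation, Rahmani et al. [12] treat covariance matrices, and Chen and Zhang [5] treat sparse regression, counting the traffic to and from a server. These bounds do not give regret bounds. Controlling agents can change the distribution of their data, and they can use the state itself as a channel [4]. A lower bound has to price both options, and two-party cuts lose a factor $N$ on our instances. For the model of section II, we:

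- Determine the minimax regret for every bit budget and kernel spectrum (theorem 1). One jointly observed transition is worth order $N$ bits, or order $N$ units of regret.
- Give a matching algorithm, with one mode that communicates and one that is silent.
- Prove a multi-party counterpart of the inequality of [9] (lemma 2).
- Transfer the lower bound to discounted Markov games with fixed private rewards, for episodes of at most $1/(1-\gamma)$ steps and a Lipschitz constant that may grow with the horizon (proposition 1).

## II. Problem Statement

### A. Additive Dynamics

At each step $t=1,\dots,T$, agent $i\in\{1,\dots,N\}$, with $N\ge3$, observes a private target $x_t^i\in\mathbb R^M$ and selects a private action $a_t^i\in\mathbb R^M$. All agents then observe the next state

$$y_t=\sum_{i=1}^N\langle\theta^i,a_t^i\rangle+\omega_t,\qquad \omega_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).\tag{1}$$

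Vectors without an agent index are stacked over all agents. An *instance* is an unknown pair $(\theta,\Sigma)$ satisfying two assumptions.

**Assumption 1** (RKHS Norm). *For known weights $1=\lambda_1\ge\dots\ge\lambda_M>0$, we have $\sum_{i,m}(\theta^i_m)^2/\lambda_m\le1$.*

This is the unit ball of the kernel $\sum_{i,m}\lambda_m a_m^i\tilde a_m^i$. In particular $\|\theta\|\le1$.

**Assumption 2** (Targets). *The $x_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the noise, with $\frac12I\preceq\Sigma\preceq3I$.*

### B. Cooperative Objective

Agent $i$ receives $y_t/N-\frac12\|a_t^i-x_t^i\|^2$. The expected team reward is maximized by $a_t=x_t+\theta$, which needs no communication once $\theta$ is known. Completing the square gives the regret

$$R=\frac12\sum_{t=1}^T\mathbb E\|a_t-x_t-\theta\|^2.\tag{2}$$

### C. Communication

The agents have private and shared random seeds, and may broadcast bits at any time. Earlier bits, states and the shared seed determine whether an exchange continues and who sends next. The expected total number of bits must be at most $B$ on every instance. The *minimax regret* $R^*(T,B)$ is the infimum over such algorithms of the worst-case regret.

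**Definition 1** (Learning Curve). *Let $\varepsilon(0)=1$ and, for real $n>0$,*

$$\varepsilon(n)=\max_{1\le m\le M}\min\{\lambda_m,\ Nm/n\}.$$

*Further, let*

$$\Psi=\sum_{t=1}^T\varepsilon(t),\qquad \Phi=\inf_{n\ge0}\big\{Nn+T\varepsilon(n+B/N)\big\}.\tag{3}$$

The function $\varepsilon$ is nonincreasing, $n\varepsilon(n)$ is nondecreasing, and $\varepsilon(n)=1$ for $n\le N$. Let $m(n)$ be the largest $m$ with $Nm\le n\lambda_m$, or $0$ if there is none. With $\lambda_{M+1}=0$,

$$Nm(n)/n\le\varepsilon(n),\qquad\lambda_{m(n)+1}\le\varepsilon(n).\tag{4}$$

Logarithms are natural. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal.

## III. Talking or Scrambling

Agent $i$ keeps an estimate $\hat\theta^i$. To update it, the agent must separate its own effect on the state from the correlated effects of the others. It can do so in two ways.

*1) Talking:* The agent plays $a^i=x^i+\hat\theta^i$. It rounds $\sqrt N\langle\hat\theta^i,x^i\rangle$ randomly and without bias to an adjacent integer $q^i$, and broadcasts $q^i$ in signed unary with $|q^i|+2$ bits. Its feature and residual are

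$$\varphi^i=x^i,\qquad\varrho^i=y-\textstyle\sum_jq^j/\sqrt N.$$

*2) Scrambling:* Let $\nu^i=\hat\theta^i/\|\hat\theta^i\|$, or a fixed unit vector if $\hat\theta^i=0$. The agent draws a private $\zeta^i\sim\mathcal N(0,1)$, plays $a^i=x^i+(\zeta^i-\langle x^i,\nu^i\rangle)\nu^i$, and sends nothing. Its feature and residual are

$$\varphi^i=a^i,\qquad\varrho^i=y-\langle\hat\theta^i,a^i\rangle.$$

Scrambling randomizes only the direction that the agent believes to affect the state. The update below is stochastic gradient descent on a growing sieve [19], and the rounding follows [1].

**Algorithm 1** (input: a mode and a length $n_0\le T$)

1. Set $\hat\theta_1=0$.
2. For $t=1,\dots,n_0$, act in the chosen mode. Obtain $\hat\theta^i_{t+1}$ by adding $\frac4t\varphi^i_m\varrho^i$ to each coordinate $m\le m_t:=m(t/1600)$ of $\hat\theta^i_t$.
3. For $t>n_0$, play $a_t^i=x_t^i+\hat\theta^i_{n_0+1}$ and send nothing.

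## IV. Convergence of the Distributed Model

**Lemma 1** (Convergence). *In both modes, $V_t:=\mathbb E\|\theta-\hat\theta_t\|^2\le145\,\varepsilon(t/1600)$ for $t\le n_0+1$. A talking step uses at most $25N$ bits in expectation, and a scrambling step has regret at most $3N$.*

*Proof.* Condition on the past. Let $e=\theta-\hat\theta_t$ and $G=(\varphi^i\varrho^i)_i$. We first show that, for some matrix $A$ with $\frac12I\preceq A\preceq3I$ and every coordinate $k$,

$$\mathbb EG=Ae,\qquad\mathbb EG_k^2\le100(1+\|e\|^2).\tag{5}$$

We use $\|\hat\theta_t\|^2\le2+2\|e\|^2$, and $\mathbb EX^2Y^2\le3\,\mathbb EX^2\,\mathbb EY^2$ for centered jointly Gaussian $X,Y$.

*a) Talking:* Here $\varrho^i=\langle e,x\rangle+\langle\theta,\hat\theta_t\rangle+\xi$. Given $x$, the noise $\xi$ is centered with variance at most $5/4$. Hence $A=\Sigma$ and $\mathbb EG_k^2\le27\|e\|^2+3\|\hat\theta_t\|^2+15/4$.

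*b) Scrambling:* Let $P$ project each block orthogonally to $\nu^i$. Then $a\sim\mathcal N(0,A)$ with $A=P\Sigma P+I-P$, and

$$\varrho^i=\langle e,a\rangle+\omega+\textstyle\sum_{j\ne i}\|\hat\theta_t^j\|\zeta^j.$$

The last two terms are independent of $a^i$, so $\mathbb EG=Ae$. Also $\mathbb E(\varrho^i)^2\le1+6\|e\|^2+2\|\hat\theta_t\|^2\le10(1+\|e\|^2)$. This gives (5).

*c) Recursion:* Let $E$ project onto the updated coordinates. Since $m_t$ is nondecreasing, $\|(I-E)e\|^2=\|(I-E)\theta\|^2\le\lambda_{m_t+1}$. Therefore

$$\langle e,EAe\rangle\ge\tfrac12\|e\|^2-3\sqrt{\lambda_{m_t+1}}\,\|e\|\ge\tfrac38\|e\|^2-18\lambda_{m_t+1}.$$

With $\varepsilon_t=\varepsilon(t/1600)\le1$, eqs. (4) and (5) give

$$V_{t+1}\le\Big(1-\frac3t\Big)V_t+\frac{144\lambda_{m_t+1}}t+\frac{1600Nm_t}{t^2}(1+V_t)\le\Big(1-\frac2t\Big)V_t+\frac{145\varepsilon_t}t.$$

The claim holds for $t\le2$, where $\hat\theta_t=0$ and $\varepsilon_t=1$. It follows by induction, because $(1-1/t)\varepsilon_t\le\frac t{t+1}\varepsilon_t\le\varepsilon_{t+1}$.

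*d) Costs:* The expected number of bits in a talking step is

$$2N+\sqrt N\textstyle\sum_i\mathbb E|\langle\hat\theta_t^i,x^i\rangle|\le2N+\sqrt3N\,\mathbb E\|\hat\theta_t\|\le25N.$$

In a scrambling step, $a-x$ is centered, so the regret is at most $(4N+1)/2$. □

## V. Regret Analysis

We prove the lower bounds for the larger class of *informed* algorithms. Here each agent receives at the start its blocks of $x_1,\dots,x_{T'}$, for any finite $T'\ge T$.

### A. Transport Lemma

We use two classical facts about the standard Gaussian measure $\mathcal N$ on $\mathbb R^{T'}$.

- *Talagrand's inequality* [15]: any law $\mu$ has a coupling $(G,Y)$, with $G\sim\mathcal N$ and $Y\sim\mu$, such that $\mathbb E\|Y-G\|^2\le2\,\mathrm{KL}(\mu\|\mathcal N)$. Optimal couplings can be chosen measurably in $\mu$ [17, Cor. 5.22].
- *Gebelein's inequality* [7]: if $G,G'\sim\mathcal N$ are jointly Gaussian with cross-covariance $\rho I$, then $|\mathrm{Cov}(f(G),f'(G'))|\le|\rho|\sqrt{\mathrm{Var}f(G)\,\mathrm{Var}f'(G')}$ for square-integrable real functions $f,f'$.

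**Lemma 2** (Multi-Party Inequality). *Let $C$ be a positive definite correlation matrix indexed by $\{0,\dots,p\}$. Let $Z=(Z_0,\dots,Z_p)$, with $Z_j\in\mathbb R^{T'}$, have law $\mathcal N(0,I)$ under $Q$ and $\mathcal N(0,C\otimes I)$ under $P$. Let $\Pi$ take values in a standard Borel space and be generated from $Z$ by the same channel under both laws. Suppose that under $Q$ the $Z_j$ are independent given $\Pi$, and that each $I_Q(Z_j;\Pi)$ is finite. Then*

$$\mathrm{KL}(Q_{Z_0,\Pi}\|P_{Z_0,\Pi})\le2\sum_j\kappa_jI_Q(Z_j;\Pi),\qquad\kappa_j=\sum_{l\ne j}|C_{jl}(C^{-1})_{jl}|.$$

For two parties, [9] bounds the divergence in the opposite direction, with a sharp constant, by tensorization. Our proof instead uses couplings with bounded mutual information, as studied for other purposes in [3].

*Proof.* *a) Coupling:* Let $\mu_{j,\Pi}$ be the law of $Z_j$ given $\Pi$ under $Q$. Draw $\Pi\sim Q_\Pi$ and, independently, $G\sim\mathcal N(0,C\otimes I)$. For each $j$ separately, generate $Y_j$ from $G_j$ through an optimal coupling of $\mathcal N$ and $\mu_{j,\Pi}$. Then $(Y_j,\Pi)$ has law $Q_{Z_j,\Pi}$. With $\Delta_j=Y_j-G_j$, Talagrand's inequality gives

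$$d_j:=\mathbb E\|\Delta_j\|^2\le2I_Q(Z_j;\Pi).$$

*b) Variational bound:* Let $L=\log(dP_Z/dQ_Z)$, so that

$$L(z)=\text{const}-\tfrac12\textstyle\sum_{j,l}(C^{-1}-I)_{jl}\langle z_j,z_l\rangle.$$

Apply the Gibbs variational principle conditionally on $(Z_0,\Pi)$, with the conditional law of $Y$ as test measure. This gives

$$\mathrm{KL}(Q_{Z_0,\Pi}\|P_{Z_0,\Pi})=-\mathbb E_Q\log\mathbb E_Q[e^{L(Z)}\mid Z_0,\Pi]\le\mathrm{KL}(\mathrm{Law}(Y,\Pi)\|Q_{Z,\Pi})-\mathbb EL(Y).$$

For fixed $\Pi$, the channel $G\mapsto Y$ sends $P_Z$ to the conditional law of $Y$. It sends $Q_Z$ to $\bigotimes_j\mu_{j,\Pi}=Q_{Z|\Pi}$. By data processing, the divergence on the right is at most $\mathrm{KL}(P_Z\|Q_Z)=\mathbb EL(G)$. Since $\mathbb E\|Y_j\|^2=\mathbb E\|G_j\|^2$, we obtain

$$\mathrm{KL}(Q_{Z_0,\Pi}\|P_{Z_0,\Pi})\le\tfrac12\sum_{j\ne l}(C^{-1})_{jl}\big(\mathbb E\langle Y_j,Y_l\rangle-\mathbb E\langle G_j,G_l\rangle\big).\tag{6}$$

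*c) Loss of correlation:* The equality of second moments also gives $\mathbb E\langle\Delta_j,G_j\rangle=-d_j/2$. Regressing $G_l$ on $G_j$ then gives $\mathbb E\langle\Delta_j,G_l\rangle=-C_{jl}d_j/2$.

Next, $\mathbb E[\Delta_j|\Pi]=\mathbb E_Q[Z_j|\Pi]$. For $j\ne l$, conditional independence shows that these means have expected inner product $\mathbb E_Q\langle Z_j,Z_l\rangle=0$. Apply Gebelein's inequality, given $\Pi$, to each coordinate of $\mathbb E[\Delta_j|G_j,\Pi]$ and $\mathbb E[\Delta_l|G_l,\Pi]$. This yields

$$|\mathbb E\langle\Delta_j,\Delta_l\rangle|\le|C_{jl}|(d_j+d_l)/2.$$

The bracket in (6) is therefore at most $|C_{jl}|(d_j+d_l)$ in absolute value. Hence (6) is at most $\sum_j\kappa_jd_j$. □

### B. Compensating Agents

In the hard instances, half of the team cancels the effect of the other half, as in Friedman's thermostat [6].

Call the agents $j\le p:=\lceil N/2\rceil$ *compensators*. Fix $m\le M$, and call the first $m$ coordinates of every other agent *hidden*. There are $D=(N-p)m\ge Nm/3$ hidden coordinates. Fix $\delta>0$ with $D\delta^2\le\lambda_m/4$, and let $v\in\{0,\delta\}^D$.

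At each step, draw independent standard Gaussians $g\in\mathbb R$, $h,w\in\mathbb R^D$ and $z\in\mathbb R^p$. The hidden coordinates of $x$ are $h$. The first coordinate of compensator $j$ is

$$x_1^j=\frac{g+\langle v,\,h+w/\sqrt{p-1}\rangle}{\sqrt p}+\tau_vz_j,\qquad\tau_v^2=1-\frac{\|v\|^2}{p-1}\ge\frac34.\tag{7}$$

All remaining coordinates are independent standard Gaussians. Let $\theta_v$ equal $1/(2\sqrt p)$ on the first coordinate of each compensator, $-v/2$ on the hidden coordinates, and $0$ elsewhere.

**Lemma 3** (Compensation). *Each $v$ defines an instance, and its noise can be realized so that*

$$y_t=g_t+\langle\theta_v,a_t-x_t\rangle+\omega_t',\tag{8}$$

*where the $\omega'_t\sim\mathcal N(0,\frac12)$ are independent of all the Gaussians above.*

*Proof.* The squared RKHS norm is at most $\frac14+\frac1{16}$. We have

$$U:=\textstyle\sum_{j\le p}x_1^j/\sqrt p=g+\langle v,h\rangle+\zeta,\qquad\zeta=\frac{\langle v,w\rangle}{\sqrt{p-1}}+\frac{\tau_v}{\sqrt p}\sum_jz_j\sim\mathcal N(0,1).$$

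The variable $U$ and the component of $h$ along $v$ have covariance $\begin{pmatrix}2+\|v\|^2&\|v\|\\ \|v\|&1\end{pmatrix}$. Since $\|v\|\le\frac12$, its eigenvalues lie in $[\frac12,3]$. The other eigenvalues of $\Sigma$ are $\tau_v^2$ or $1$.

Next, $\langle\theta_v,x\rangle=(g+\zeta)/2$. The vector $x$ is a function of $g+\zeta$, $h$, the differences $z_j-z_l$ and the remaining coordinates. All of these are independent of $g-\zeta$. Thus $\omega=(g-\zeta)/2+\omega'$ is standard Gaussian and independent of $x$, and (1) becomes (8). □

Fix an informed algorithm with finite worst-case regret. On instance $v$, let $R_i(v)$ be the part of (2) due to agent $i$. Let $c_i(v)$ be $R_i(v)$ plus the expected number of bits that agent $i$ sends.

**Lemma 4** (Indistinguishability). *Let $k$ be a hidden coordinate of agent $o$. Suppose $v_k=0$, and let $v'$ be $v$ with $v_k$ replaced by $\delta$. The divergence from the law of $(a_{t,k}-x_{t,k})_{t\le T}$ under $v$ to its law under $v'$ is at most*

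$$4\delta^2\Big(c_o(v)+\frac1p\sum_{j\le p}c_j(v)\Big).$$

*Proof.* *a) Inputs:* Let $W$ consist of all $g_t$, all $h_{t,l}$ and $w_{t,l}$ with $l\ne k$, the remaining target coordinates, and all seeds. Since $v_k=0$, the first summand $\bar x_t$ of (7), evaluated at $v$, is a function of $W$. Define

$$Z_0=(h_{t,k})_{t\le T'},\qquad Z_j=\big((x_{t,1}^j-\bar x_t)/\tau_v\big)_{t\le T'}.$$

Party $0$ is agent $o$, and party $j$ is compensator $j$. Under both instances, $W$ has the same law and is independent of $Z$. Under $v$, the $Z_j$ are independent standard Gaussians. Under $v'$, they are standard Gaussians with correlations

$$C_{0j}=\frac\rho{\sqrt p},\qquad C_{jl}=\frac{\rho^2}{p-1}\quad(j\ne l;\ j,l\ge1),\qquad\rho^2=\frac{\delta^2}{\tau_v^2}\le\frac{4\delta^2}3\le\frac13.$$

On the span of coordinate $0$ and the normalized all-ones vector of the compensators, $C$ acts as $\begin{pmatrix}1&\rho\\ \rho&1+\rho^2\end{pmatrix}$. On the orthogonal complement, it acts as $\chi=1-\rho^2/(p-1)\ge2/3$. Hence $(C^{-1})_{0j}=-\rho/\sqrt p$ and $(C^{-1})_{jl}=-\rho^2/(p(p-1)\chi)$, so that

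$$\kappa_0=\rho^2\le\frac{4\delta^2}3,\qquad\kappa_j=\frac{\rho^2}{p\chi}\le\frac{2\delta^2}p.\tag{9}$$

*b) The state as a broadcast:* Under both instances, put $e_t=a_t-x_t-\theta_v$. Split $\omega_t'=\sum_{j=0}^p\omega_t^j$ into independent Gaussians, with variance $1/4$ for $j=0$ and $1/(4p)$ otherwise. Under $v$, let the parties also broadcast

$$\tilde y_t^0=\langle\theta_v^o,e_t^o\rangle+\omega_t^0,\qquad\tilde y_t^j=\langle\theta_v^j,e_t^j\rangle+\omega_t^j.$$

Under $v'$, we use the same messages but subtract $\frac\delta2e_{t,k}$ from $\tilde y_t^0$. In both cases, (8) gives

$$y_t=g_t+\|\theta_v\|^2+\sum_{j=0}^p\tilde y_t^j+\sum_{i>p,\ i\ne o}\langle\theta_v^i,e_t^i\rangle.$$

The agents in the last sum have all their targets and seeds in $W$. Let $\Pi$ consist of $W$, the bits and these messages. By induction on time, the states are functions of $\Pi$, and each party's behavior is a function of its own $Z_j$ and the past of $\Pi$. These functions are the same under $v$ and $v'$. In particular, the sequence in the lemma is a function of $(Z_0,\Pi)$.

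Let $Q$ and $P'$ be the laws under $v$ and $v'$. Given $W$, the likelihood of the transcript is a product of factors, each involving at most one $Z_j$. So the $Z_j$ are independent given $\Pi$ under $Q$.

*c) Information costs:* By independence, $I_Q(Z_j;\Pi)\le I_Q(Z_j;\Pi|Z_{-j})$. The latter is at most the expected log-likelihood ratio against any sub-probability channel that ignores $Z_j$. Choose the channel that replaces the bits of party $j$ by fair coins, and its messages $\tilde y^j_t$ by pure noise.

Each bit contributes $\log2\le1$. A message contributes its squared mean divided by twice its noise variance. This equals $\frac12(e_{t,1}^j)^2$ for a compensator, and is at most $\frac18\|e_t^o\|^2$ for party $0$. Therefore

$$I_Q(Z_0;\Pi)\le c_o(v),\qquad I_Q(Z_j;\Pi)\le c_j(v).\tag{10}$$

*d) Direct exploration:* Let $P$ combine the inputs of $v'$ with the messages of $v$. Lemma 2 applies to $Q$ and $P$. The laws $P$ and $P'$ differ only in the means of the $\tilde y_t^0$, so $dP/dP'$ is a function of $(Z_0,\Pi)$. Consequently,

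$$\mathrm{KL}(Q_{Z_0,\Pi}\|P'_{Z_0,\Pi})=\mathrm{KL}(Q_{Z_0,\Pi}\|P_{Z_0,\Pi})+\frac{\delta^2}2\sum_t\mathbb E_Qe_{t,k}^2.$$

The last term is at most $\delta^2R_o(v)$. Lemma 2, (9), (10) and data processing complete the proof. □

### C. Regret Bound

**Lemma 5** (Centralized Bound). *Even a learner that sees all targets and controls all actions has worst-case regret at least $\Psi/336$.*

*Proof.* Take $\Sigma=I$ and $m^*=\max\{1,m(T)\}$, and put $\sigma_l^2=\lambda_l/(Nm^*)$. For $l\le m^*$, draw the $\theta_l^i$ independently with density $\sigma_l^{-1}\cos^2(\pi u/(2\sigma_l))$ on $[-\sigma_l,\sigma_l]$. Set the other coordinates to zero. Assumption 1 holds, and the prior of $\theta_l^i$ has Fisher information $\pi^2/\sigma_l^2$.

Let $\bar R$ be the Bayes regret in one such coordinate. The mean Fisher information about $\theta_l^i$ in the data before step $t$ is $\sum_{s<t}\mathbb E(a^i_{s,l})^2\le6(t-1)+6\bar R$. The van Trees inequality [8] bounds the mean squared error from below by the reciprocal of the sum of these two informations. Hence

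$$\bar R\ge\frac1{12}\sum_{t=1}^T\frac1{t-1+\bar R+2/\sigma_l^2}.$$

Let $\beta_l=\log(1+T\sigma_l^2)$. If $\bar R<\beta_l$, then $\sigma_l\le1$ and $2+\beta_l\le2e^{\beta_l/2}$ give

$$\bar R\ge\frac1{12}\log\Big(1+\frac{e^{\beta_l}-1}{2+\beta_l}\Big)\ge\frac1{12}\log\Big(1+\sinh\frac{\beta_l}2\Big)\ge\frac{\beta_l}{48}.$$

So in either case $\bar R\ge\beta_l/48$. It remains to show $\Psi\le7N\sum_{l\le m^*}\beta_l$.

If $T<N$, this follows from $\Psi=T$ and $\beta_1\ge(T/N)\log2$. Otherwise $T\sigma_l^2\ge1$ and $T\lambda_{m^*+1}\le2Nm^*$, and

$$\varepsilon(t)\le\lambda_{m^*+1}+\sum_{l\le m^*}\min\{\lambda_l/l,\ N/t\}.$$

Summed over $t$, the $l$-th minimum contributes at most $N(1+\log(T\sigma_l^2)+\log(m^*/l))$. Since $\sum_l\log(m^*/l)\le m^*$, we obtain $\Psi\le N\sum_l(4+\log(T\sigma_l^2))\le7N\sum_l\beta_l$. □

**Theorem 1** (Minimax Regret). *Under assumptions 1 and 2, for all $N\ge3$, $M,T\ge1$ and $B\ge0$,*

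$$R^*(T,B)\asymp\sum_{t=1}^T\varepsilon(t)+\inf_{n\ge0}\big\{Nn+T\varepsilon(n+B/N)\big\}.$$

*The lower bound also holds for informed algorithms.*

*Proof.* *a) Upper bound:* By lemma 1, talking with $n_0=\min\{T,\lfloor B/(25N)\rfloor\}$ respects the budget and has regret $\lesssim\Psi+T\varepsilon(B/N)$. Scrambling with $n_0=\min\{T,\lfloor n\rfloor\}$ has regret $\lesssim Nn+T\varepsilon(n)$. Choose $n$ within a factor two of the infimum. Talk if $B/N\ge n$, and scramble otherwise. Since $\varepsilon(\max\{n,B/N\})\le2\varepsilon(n+B/N)$, the regret is $\lesssim\Psi+\Phi$.

*b) Lower bound:* Let $R<\infty$ be the worst-case regret of an informed algorithm. By lemma 5, $R\gtrsim\Psi$, and in particular $R>0$. We apply Assouad's method [16] with a scale that depends on $R$ itself. A similar self-bounding argument appears for LQR in [14]. Fix $m\le M$ and take

$$\delta^2=\min\Big\{\frac{\lambda_m}{4D},\ \frac N{48(B+R)}\Big\}.$$

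For every $v$, we have $\sum_ic_i(v)\le B+R$. Average lemma 4 over $k$ and over all $v$ with $v_k=0$. The restriction $v_k=0$ increases an average of nonnegative terms by at most a factor two. Both groups contain at least $N/3$ agents, so the average divergence is at most $24\delta^2(B+R)/N\le\frac12$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$.

Coordinate $k$ of $\theta$ is $0$ under $v$ and $-\delta/2$ under $v'$. Since $u^2+(u+\delta/2)^2\ge\delta^2/8$, the two expected squared errors in this coordinate sum to at least $\frac{\delta^2}8(1-\mathrm{TV})$ at every step. Averaging (2) over $v$ yields

$$R\ge\frac{TD\delta^2}{64}\ge\frac T{9216}\min\Big\{\lambda_m,\ \frac{N^2m}{B+R}\Big\}.$$

Maximizing over $m$ gives $T\varepsilon((R+B)/N)\le9216R$. The choice $n=R/N$ in (3) then shows $\Phi\le9217R$. □

## VI. Examples

### A. Equal Weights

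If all $\lambda_m=1$, then $\varepsilon(n)=\min\{1,NM/n\}$ and $\Psi\asymp NM\log(1+T/(NM))$. With $A=N^2MT$,

$$\Phi=\min\Big\{T,\ \inf_{r\ge0}\Big(r+\frac A{r+B}\Big)\Big\}\asymp\min\Big\{T,\ \frac A{B+\sqrt A}\Big\}.$$

This proves the formula in the abstract. For $T\ge N^2M$, the optimal regret is of order $N\sqrt{MT}$ for every $B\le N\sqrt{MT}$, including $B=0$. Beyond that budget, it falls as $N^2MT/B$ until it reaches the centralized order $\Psi$.

### B. Polynomially Decaying Weights

Let $\lambda_m=m^{-2\alpha}$ with $\alpha>0$, and let $M\ge T$. Put $q=2\alpha/(2\alpha+1)$, and allow constants to depend on $N$ and $\alpha$. Then $\varepsilon(n)\asymp n^{-q}$ for $1\le n\le T$, and larger arguments contribute at most $\Psi$. Theorem 1 gives

$$R^*(T,B)\asymp T^{1-q}+\min\{T^{1/(1+q)},\ TB^{-q}\}.$$

For $\alpha=1$, the centralized regret is of order $T^{1/3}$ and the silent regret is of order $T^{3/5}$. Regret $\mathcal O(\sqrt T)$ requires, and is attained with, order $T^{3/4}$ bits.

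### C. The Zero-Padded Model

Theorem 1 of [18] identifies the gossiped model with the posterior on the pooled *zero-padded* data, and Theorem 2 there assumes calibration. Our instances show that the former does not supply the latter.

Take $v\ne0$, play $a_t=x_t$, and fit an exact GP with our kernel to the zero-padded actions and the states $y_t$. The normal equations are block diagonal. By (8), $y_t$ is independent of the hidden targets. Their fitted coefficients therefore tend to $0$, although their true values are $-v/2$. The posterior standard deviation at a fixed action is $\mathcal O(T^{-1/2})$, so calibration would need a confidence multiplier of order $\sqrt T$.

## VII. Limitations

The matching bounds concern a scalar state, quadratic penalties and well-conditioned Gaussian targets. They place no restriction on the regret order once every agent may send a sufficiently large constant number of bits per step.

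The lower bound holds on every communication graph, since broadcasting simulates local messages. On a general connected graph, talking can add the $q^i$ along a spanning tree and return the total. Each partial sum has expected absolute value $\mathcal O(N)$, so it can be coded in $\mathcal O(\log N)$ expected bits. The upper bound thus holds with $B/\log N$ in place of $B$. We do not know whether this loss is necessary.

Only the lower bound is transferred to discounted games in the appendix, and the Lipschitz constant of the rewards there grows with $T$.

## VIII. Conclusion

In the model studied here, the cost of private actions is described by one exchange rate. A jointly observed transition can be bought with order $N$ bits or with order $N$ units of regret, and no protocol does better in the worst case. With equal weights and fixed $N$ and $M$, the square-root rate can be improved as far as a logarithm, but every polynomial improvement requires polynomially more than $\sqrt T$ bits.

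## Appendix

### A. Discounted Markov Games

We now use the Markov game [11] formulation of [18]. The agents fix a stationary joint policy $\pi_h$ in each of $H$ episodes. Their regret is $R(H)=\sum_h(\max_\pi J(\pi)-J(\pi_h))$, where $J$ is the $\gamma$-discounted team return. Suppose that each episode reveals $\ell\le1/(1-\gamma)$ transitions, and put $T=H\ell$.

**Proposition 1** (Transfer). *There is a family of Markov games with state in $\mathbb R^2$, standard Gaussian noise, additive dynamics satisfying assumption 1, and compact action sets. Their rewards $r^i(s,a^i)$ are fixed, bounded and Lipschitz, with bounds depending on $N,M,T,\gamma$, and $r^i$ is known only to agent $i$. Every algorithm that sends at most $B$ bits in expectation in each game has $\mathbb ER(H)\gtrsim\Psi+\Phi$ in some game.*

*Proof.* *a) Games:* Let $d=NM$. The state is $s=(y,z)$, and its next value is $(\langle\theta,a\rangle,0)$ plus noise. Episodes start at $(0,z)$ with $z\sim\mathcal N(0,1)$. Actions lie in $[-\Lambda,\Lambda]^M$, where $\Lambda\ge2$.

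Split $\mathbb R$ into $K$ intervals of equal Gaussian mass. In the interior of each, choose a compact subinterval, its *core*, so that the cores have total mass at least $1-1/K$. Draw $X_1,\dots,X_K$ independently from $\mathcal N(0,\Sigma)$. On core $c$, let $\xi(z)$ be $X_c$ clipped coordinatewise at $\Lambda-1$. Interpolate linearly between the cores, and extend constantly beyond them. Up to an additive constant, the rewards are

$$r^i(s,a^i)=\frac{\mathrm{clip}_{\Lambda(1+\sqrt d)}(y)}{\gamma N}-\frac12\|a^i-\xi^i(z)\|^2.$$

Since $|\langle\theta,a\rangle|\le\Lambda\sqrt d$, clipping changes the conditional mean of the next $y$ by at most $e^{-\Lambda^2/2}$. Compare each $\pi_h$ with the feasible policy $\xi(z)+\theta$, and keep only the first $\ell$ squared errors. As $\gamma^{\ell-1}\ge1/3$,

$$\mathbb ER(H)\ge\frac16\sum_{t=1}^T\mathbb E\|a_t-\xi(z_t)-\theta\|^2-\frac{2He^{-\Lambda^2/2}}{1-\gamma},\tag{11}$$

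where $t$ runs over the observed transitions.

*b) Simulation:* We turn an algorithm for these games into an informed algorithm with $T'=T+K$. The shared seed generates all $z$-coordinates. If interval $c$ is first visited at step $t$, set $X_c=x_t$. Fill the unvisited intervals with unused targets. The table is then i.i.d. and independent of the $z$-coordinates, and agent $i$ can construct its own reward. The agents run the given algorithm, with (1) supplying the $y$-coordinates. This simulation is exact and respects the budget.

With probability at least $1-T/K$, the point $z_t$ lies in the core of a new interval. This event is independent of the targets, and on it $\xi(z_t)$ is the clipped $x_t$. Hence

$$\sum_t\mathbb E\|\xi(z_t)-x_t\|^2\le\eta:=\frac{T^2d(2\Lambda^2+6)}K+3Td\,e^{-(\Lambda-1)^2/6}.$$

By (11), the regret (2) of the simulation is at most

$$6\,\mathbb ER(H)+\frac{12He^{-\Lambda^2/2}}{1-\gamma}+\eta.$$

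Take $\Lambda$ of order $\sqrt{\log(dT/(1-\gamma))}$ with a large enough constant, and then $K$ a large multiple of $T^2d\Lambda^2$. The last two terms fall below any prescribed universal constant. Since $\Psi\ge1$, theorem 1 gives $\mathbb ER(H)\gtrsim\Psi+\Phi$ for some instance, on average over the table. It therefore holds for some fixed table. □
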